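\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lp}{\lessapprox}
\newcommand{\gp}{\gtrapprox}

\title{How Much Regularization Does Spectral Graph Matching Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral method GRAMPA of Fan, Mao, Wu and Xu matches two weighted graphs $A$ and $B$ by minimizing $\|AX-XB\|_F^2+\eta^2\|X\|_F^2$ under a linear constraint and rounding the minimizer. Its authors argue heuristically that the ridge penalty cannot be dropped. We prove this and determine how large the penalty must be.

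The main result is a lower bound for every similarity matrix $X$ that is equivariant under rotations fixing the all-ones vector. In the Gaussian Wigner model with noise level $\sigma\ge n^{-1/2}$, rounding such a matrix can recover the matching only if $\|AX-XB\|_F\ge\sigma^4\|X\|_F$, up to logarithmic factors. The exponent $4$ is sharp. Up to logarithmic factors, the noise threshold of GRAMPA in this range is $(\eta+n^{-2})^{1/4}$. With row-sum constraints it is $(\eta+n^{-1})^{1/4}$, and no rotation-invariant convex constraint does better. In particular, the unregularized relaxation of Aflalo, Bronstein and Kimmel has its transition at $\sigma=n^{-1/4}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Graph matching asks for the permutation matrix $X$ that minimizes $\|AX-XB\|_F$, where $A$ and $B$ are the weighted adjacency matrices of two graphs on $n$ vertices. A common approach enlarges the set of permutation matrices to a convex set $\cC$ and solves
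\begin{equation}\label{eq:qp}
\min_{X\in\cC}\ \|AX-XB\|_F^2+\eta^2\|X\|_F^2
\end{equation}
for some $\eta\ge0$. The minimizer is treated as a similarity matrix. It is rounded either by taking the largest entry of each row or by solving the linear assignment problem
\begin{equation}\label{eq:lap}
\max_{\pi}\ \sum_{i=1}^n X_{i,\pi(i)}.
\end{equation}

\subsection{Relaxations and the ridge penalty}

Two choices of $\cC$ lead to closed-form solutions:
\[
\cC_{\rm tot}=\{X:\one^\top X\one=n\},\qquad \cC_{\rm row}=\{X:X\one=\one\}.
\]
The first gives the algorithm GRAMPA of Fan, Mao, Wu and Xu \cite{FMWXa}. For correlated Gaussian Wigner matrices with noise level $\sigma$, they prove exact recovery when $n^{-0.1}\le\eta\le c/\log n$ and $\sigma\le c'\eta$. The second was studied with $\eta=0$ by Aflalo, Bronstein and Kimmel \cite{ABK}, and with a ridge penalty in \cite{FMWXb}.

The penalty is constant on permutation matrices, so it plays no part in the original problem. Nevertheless, \cite[Section 1.3]{FMWXa} asserts that both programs need it, on the heuristic ground that small eigenvalue differences otherwise appear in the denominator of the solution. This leaves three questions open. Do the unregularized programs really fail, and at what noise level? How far can the condition $\sigma\lesssim\eta$ be relaxed? Could tighter constraints, or a different spectral construction, replace the penalty?

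\subsection{A lower bound for equivariant methods}

Both programs are unaffected by a change of basis that fixes $\one$, applied separately to $A$ and to $B$. We show that a method with this symmetry cannot afford to fit the equation $AX=XB$ too well.

\begin{theorem*}[Informal statement]
If a rotation-equivariant similarity matrix $X$ rounds to the true matching, then $\|AX-XB\|_F\ge\sigma^4\|X\|_F/\operatorname{polylog}(n)$.
\end{theorem*}

No formula, smoothness or computational restriction is imposed on $X$. The theorem identifies the job of the penalty, which is to keep the residual \emph{large}. Together with matching recovery guarantees, it gives the following picture for $\sigma\ge n^{-1/2}$ and $\eta\le1/\operatorname{polylog}(n)$, up to logarithmic factors.

\begin{center}
\begin{tabular}{l|l|l}
Feasible set & Noise threshold & Without the penalty\\ \hline
$\cC_{\rm tot}$ (GRAMPA) & $(\eta+n^{-2})^{1/4}$ & fails above $n^{-1/2}$\\
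$\cC_{\rm row}$ & $(\eta+n^{-1})^{1/4}$ & transition at $n^{-1/4}$\\
any invariant convex relaxation & at most $(\eta+n^{-1})^{1/4}$ & fails above $n^{-1/4}$
\end{tabular}
\end{center}

Thus the row-sum constraints are worth a ridge parameter of $1/n$, and further invariant constraints are worth no more.

\subsection{Connections to earlier work}

The closest positive results are those of \cite{FMWXa,FMWXb} and \cite{ABK}. The guarantee of \cite{ABK} is a deterministic perturbation bound in terms of the smallest eigenvalue gap, and it requires $\sigma\ll1/n$ in our model. Araya and Tyagi \cite{AT} show that GRAMPA succeeds for every $\eta>0$ when there is no noise.

The closest lower bound is due to Ganassali, Lelarge and Massouli\'e \cite{GLM}, who locate the threshold for aligning leading eigenvectors at $n^{-7/6}$. For the Birkhoff polytope, Massouli\'e, Varma, Vassaux and Waldspurger \cite{MVVW} show that the minimizer ceases to be close to the true permutation in Frobenius norm at $\sigma=n^{-1/2+o(1)}$. That result does not say whether rounding fails. The Birkhoff polytope is not rotation-invariant, but its affine hull is. Our results therefore show that any tolerance it has beyond $n^{-1/4}$ is due to the nonnegativity constraints. All of these thresholds are limits of methods: the model itself can be solved in polynomial time at any constant correlation \cite{DL}.

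Overlaps between eigenvectors of a matrix and of its perturbation are well studied \cite{BY,Ben}. We need their law conditionally on the two eigenvalues, which may be far closer than the typical spacing. We obtain it from an exact formula, using the deflation change of variables familiar from \cite{EKS,Fyo}.

\subsection{Notation}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $a\lp b$, or $b\gp a$, if $a\le(\log n)^Cb$ for a universal constant $C$ and all large $n$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. All parameters may depend on $n$. For $I\subset[n]$, $P_I$ is the coordinate projection onto $I$, and $x_I=P_Ix$. We set $\Pi=\mathbf I-\one\one^\top/n$ and $X^\circ=\Pi X\Pi$.

\section{Main results}

\subsection{Equivariant similarity matrices}

Let $A$ and $Z$ be independent GOE matrices, with density proportional to $\exp(-n\|A\|_F^2/4)$. We use the variance-preserving form of the Gaussian Wigner model \cite[Section 2.1]{FMWXa}:
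\[
B_{\pi^*(i),\pi^*(j)}=\rho A_{ij}+\sigma Z_{ij},\qquad \rho=\sqrt{1-\sigma^2}.
\]
Throughout, we assume $n^{-1/2}\le\sigma\le1$. A smaller noise level can be raised into this range by adding independent noise to $B$.

Let $\G$ be the group of orthogonal matrices $\Gamma$ with $\Gamma\one=\one$. A measurable map $X=X(A,B)$ with values in $\mathbb R^{n\times n}$ is \emph{equivariant} if
\[
X(\Gamma A\Gamma^\top,\Gamma'B\Gamma'^\top)=\Gamma X(A,B)\Gamma'^\top\qquad\text{for all }\Gamma,\Gamma'\in\G.
\]
We say that $X$ \emph{fails} if $\pi^*$ is not a maximizer of \eqref{eq:lap}. Row-wise rounding then fails as well.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that for every equivariant $X$, with high probability, either $X$ fails or
\[
\|AX-XB\|_F\ge\frac{\sigma^4}{(\log n)^C}\,\|X\|_F.
\]
\end{theorem}

\subsection{Regularized quadratic relaxations}

Call a closed convex set $\cC\subset\cC_{\rm tot}$ \emph{invariant} if it contains the permutation matrices and $\Gamma\cC\Gamma'=\cC$ for all $\Gamma,\Gamma'\in\G$. Examples are $\cC_{\rm tot}$, $\cC_{\rm row}$, the set $\{X\one=X^\top\one=\one\}$, and the intersection of the last set with $\{\|X\|\le1\}$. Almost surely $A$ and $B$ share no eigenvalue. In that case \eqref{eq:qp} has a unique minimizer, even for $\eta=0$, and the minimizer is equivariant.

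\begin{theorem}\label{thm:fail}
There is a constant $C$ such that the minimizer of \eqref{eq:qp} fails w.h.p.\ in each of the following cases:
\begin{enumerate}[(a)]
\item $\cC=\cC_{\rm tot}$ and $\sigma^4\ge(\log n)^C(\eta+n^{-2})$;
\item $\cC$ is any invariant set and $\sigma^4\ge(\log n)^C(\eta+n^{-1})$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:succ}
There is a constant $C$ such that for $0\le\eta\le(\log n)^{-C}$, the minimizer of \eqref{eq:qp} satisfies
\begin{equation}\label{eq:dom}
\min_iX_{i,\pi^*(i)}>\max_{i,j:\,j\ne\pi^*(i)}X_{ij}
\end{equation}
w.h.p.\ in each of the following cases:
\begin{enumerate}[(a)]
\item $\cC=\cC_{\rm tot}$ and $\sigma^4\le(\log n)^{-C}\eta$;
\item $\cC=\cC_{\rm row}$ and $\sigma^4\le(\log n)^{-C}(\eta+n^{-1})$.
\end{enumerate}
Both rounding procedures then return $\pi^*$.
\end{theorem}

Part (a) also shows that Theorem~\ref{thm:main} is sharp up to logarithmic factors; see Section~\ref{sec:succ}. We do not optimize these factors, so we do not improve on \cite{FMWXa} at the endpoint $\eta\asymp1/\log n$.

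\subsection{Proof outline for Theorem~\ref{thm:main}}

Permutation matrices lie in $\G$, so from now on we take $\pi^*$ to be the identity. The first lemma reduces rounding to a comparison of the trace with the Frobenius norm.

\begin{lemma}\label{lem:round}
There is a constant $C$ such that for every equivariant $X$, the following hold w.h.p.
\begin{enumerate}[(a)]
\item If $X$ does not fail, then $\Tr X^\circ\ge\|X^\circ\|_F/(C\log n)$.
\item If $\Tr X>C\|X\|_F\log n$, then \eqref{eq:dom} holds.
\end{enumerate}
\end{lemma}

The second lemma bounds the trace in terms of the norm
\[
\|X\|_r^2=\|X\|_F^2+r^{-2}\|AX-XB\|_F^2.
\]

\begin{lemma}\label{lem:trace}
Let $X$ be equivariant, let $\eps\in(0,1]$ be deterministic, and put $r=\eps\sigma^4$. Then w.h.p.
\[
|\Tr X^\circ|\lp\eps^{1/4}\|X\|_r\qquad\text{and}\qquad\|X-X^\circ\|_F\lp(r+1/n)^{1/2}\|X\|_r.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
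Take $\eps=(\log n)^{-C}$ and suppose that $\|AX-XB\|_F<r\|X\|_F$. Then $X\ne0$ and $\|X\|_r\le\sqrt2\|X\|_F$. For large $C$, Lemma~\ref{lem:trace} gives $\|X^\circ\|_F\ge\|X\|_F/2$ and $|\Tr X^\circ|\le\|X\|_F/\log^2n$. By Lemma~\ref{lem:round}(a), $X$ fails.
\end{proof}

Here is the intuition for Lemma~\ref{lem:trace}. Let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be the eigenpairs of $A$ and $B$, and write $X=\sum Y_{ij}u_iv_j^\top$. Then $\Tr X=\sum Y_{ij}\langle u_i,v_j\rangle$. A small residual confines $Y$ to the roughly $n^2r$ \emph{resonant} pairs with $|\lambda_i-\mu_j|\le r$. Their overlaps have size $(n\sigma^2)^{-1/2}$.

The main point is that an equivariant method can barely guess the signs of these overlaps. Its advantage over a coin toss is again of order $(n\sigma^2)^{-1/2}$. This suggests
\[
\frac{\Tr X}{\|X\|_F}\lp\frac{\sqrt{n^2r}}{n\sigma^2}=\frac{\sqrt r}{\sigma^2}.
\]
To make this rigorous, we use reflections that fix $\one$ and almost commute with $A$. They leave $Y$ unchanged, alter the likelihood only slightly, and flip the signs of pieces of the trace. A wavelet basis supplies such reflections at every scale.

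\section{Proofs}

Section~\ref{sec:prelim} collects basic estimates and proves Lemma~\ref{lem:round}. Sections~\ref{sec:res} and~\ref{sec:overlap} study the resonant pairs and their overlaps. Section~\ref{sec:trace} proves Lemma~\ref{lem:trace}. Sections~\ref{sec:fail} and~\ref{sec:succ} prove Theorems~\ref{thm:fail} and~\ref{thm:succ}. The published results that we use are stated as (F1)--(F7) in Appendix~\ref{app}.

\subsection{Preliminaries and rounding}\label{sec:prelim}

Write $A=U\Lambda U^\top$ and $B=VMV^\top$, with increasing eigenvalues $\lambda_i$ and $\mu_j$. Give the eigenvectors independent uniform signs. Set
\[
\Delta_{ij}=\lambda_i-\mu_j,\quad O=U^\top V,\quad \xi=U^\top\one,\quad\zeta=V^\top\one,\quad Y=U^\top XV.
\]
Then $\xi=O\zeta$, $\Tr X=\langle Y,O\rangle$ and $\|AX-XB\|_F^2=\sum\Delta_{ij}^2Y_{ij}^2$. The law of $(A,B)$ is unchanged by swapping $A$ and $B$.

By rotational invariance, each of $\xi$ and $\zeta$ is uniform on the sphere of radius $\sqrt n$ and independent of $(\Lambda,M,O)$. By (F1), w.h.p.
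\begin{equation}\label{eq:mass}
\|\xi\|_\infty\lesssim\sqrt{\log n},\qquad\big|\|\xi_I\|^2-|I|\big|\lesssim\sqrt{|I|}\log n\quad\text{for all intervals }I\subset[n],
\end{equation}
and likewise for $\zeta$.

Let $\gamma_i$ be the $i/(n+1)$ quantile of the semicircle law. To track the spectral edges, put $\hat\imath=\min(i,n+1-i)$ and
\[
\alpha_i=(\hat\imath/n)^{2/3},\qquad d_i=\frac1{n\sqrt{\alpha_i}},\qquad\theta_i=\alpha_i+\sigma^4+\frac1{n\sigma^2},\qquad q_i=\frac1{n\sigma^2\theta_i}.
\]
Then $2-|\gamma_i|\asymp\alpha_i$, and the quantiles near $\gamma_i$ have spacing of order $d_i$. Summing powers of $\hat\imath$ shows that, for every interval $I$,
\begin{equation}\label{eq:sums}
\sum_id_i\lesssim1,\qquad\sum_id_i^2\lesssim\frac1n,\qquad\sum_{i\in I}d_i\lesssim|I|\min_{i\in I}d_i,\qquad\sum_{i\in I}q_i\lesssim|I|\min_{i\in I}q_i.
\end{equation}

Let $\cR$ be the event that (F2) holds for both $A$ and $B$, so that $\p(\cR^c)=n^{-\omega(1)}$. On $\cR$ we have $|\lambda_i-\gamma_i|+|\mu_i-\gamma_i|\lp d_i$ for all $i$. Moreover, the counts $n_i(t)=\#\{j:|\Delta_{ij}|\le t\}$ satisfy
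\begin{align}
n_i(t)&\lp1+nt\sqrt{\alpha_i+t}&&\text{for }t>0,\label{eq:up}\\
n_i(t)&\gtrsim t/d_i&&\text{for }\ell d_i\le t\le1,\label{eq:low}
\end{align}
where $\ell\ge\log^4n$ is a fixed power of $\log n$.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\Gamma$ be an independent Haar element of $\G$. By equivariance, $X$ has the law of $\Gamma X\Gamma^\top$. This conjugation commutes with $X\mapsto X^\circ$ and preserves traces and norms. For $z\perp\one$, the vector $\Gamma^\top z$ is uniform on a sphere in $\one^\perp$. Apply (F1) conditionally on $X$, with $z$ ranging over the sums and differences of two columns of $\Pi$. By polarization, w.h.p.\ for all $k,l$,
\begin{equation}\label{eq:entries}
\Big|X^\circ_{kl}-\frac{\Tr X^\circ}{n-1}\Pi_{kl}\Big|\lesssim\frac{\log n}n\|X^\circ\|_F,\qquad|X_{kl}-X^\circ_{kl}|\lesssim\frac{\log n}n\|X\|_F.
\end{equation}
The second bound uses the linear part of (F1) for the vectors $\Pi X\one$ and $\Pi X^\top\one$. Since $|\Tr X-\Tr X^\circ|\le\|X\|_F$, part (b) follows.

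If the identity maximizes \eqref{eq:lap}, then
\[
T_{klm}=X_{kk}+X_{ll}+X_{mm}-X_{kl}-X_{lm}-X_{mk}\ge0\qquad\text{for all }(k,l,m)\in[n]^3.
\]
Replacing $X$ by $X^\circ$ does not change $T$, so the average of $T$ is $3\Tr X^\circ/n$. As functions on $[n]^3$, the terms $X^\circ_{kl}$, $X^\circ_{lm}$, $X^\circ_{mk}$ are orthogonal to each other and to all functions of one index. Hence the average of $T^2$ is at least $3\|X^\circ\|_F^2/n^2$. Using $T^2\le T\max T$ and \eqref{eq:entries}, we get
\[
\|X^\circ\|_F^2\lesssim\Tr X^\circ\,\big(\Tr X^\circ+\|X^\circ\|_F\log n\big),
\]
which implies (a).
\end{proof}

\subsection{Counting resonant pairs}\label{sec:res}

We show that about $n^2t$ pairs satisfy $|\Delta_{ij}|\le t$, even for $t$ far below $1/n$. The general Wegner estimate of \cite{APSSS} would lose a factor $1/\sigma$ here, so we argue directly.

\begin{lemma}\label{lem:wegner}
For all $i$ and $t>0$, we have $\E n_i(t)\lp nt\,\big(\alpha_i+t+\frac{1}{n\sigma^2}\big)^{1/2}$. In particular, $\E n_i(t)\lp nt$.
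\end{lemma}

\begin{proof}
For $t\ge d_i/2$ this follows from \eqref{eq:up}. Let $t<d_i/2$ and condition on $A$. Then $B$ is an isotropic Gaussian with variance $2\sigma^2/n$ in the Frobenius inner product.

Choose a smooth nondecreasing $F$ that goes from $0$ to $1$ on $[\lambda_i-2t,\lambda_i+2t]$, with $F'\ge1/(4t)$ on $[\lambda_i-t,\lambda_i+t]$. Choose a smooth $\varphi$ with values in $[0,1]$ and $|\varphi'|\lesssim1/d_i$, equal to $1$ within distance $d_i$ of $\lambda_i$ and to $0$ beyond distance $2d_i$. For $G(B)=\Tr F(B)-(n-i)$ and $\Phi(B)=\varphi(B)$,
\[
\langle\nabla G,\Phi\rangle=\Tr F'(B)\ge n_i(t)/(4t).
\]

On $\cR$ we have $|G|\lp1$ and $\|\Phi\|_F\lp1$. The derivative $D\Phi$ is self-adjoint, and its eigenvalues are the divided differences of $\varphi$ at $(\mu_k,\mu_l)$ for $k\le l$. Such a difference vanishes unless one of the two points lies in the support of $\varphi$. By \eqref{eq:up} and $d_i\le\alpha_i$, we have $n_i(2^md_i)\lp2^{3m/2}$. Therefore
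\[
\|D\Phi\|_{\rm HS}^2\lp\sum_{m\ge0}2^{3m/2}(2^md_i)^{-2}\lesssim d_i^{-2}.
\]
Off $\cR$ these three quantities are bounded by powers of $n$. Now (F5), followed by Cauchy--Schwarz over $A$, gives $\E n_i(t)\lp t(\sqrt n/\sigma+1/d_i)$.
\end{proof}

\begin{lemma}\label{lem:exist}
If $n^{-2}\log^4n\le t\le1$, then w.h.p.\ $\sum_in_i(t)\gp n^2t$.
\end{lemma}

\begin{proof}
By \eqref{eq:low} and monotonicity, it suffices to treat $t\le1/n$. Let $\mathcal F_j$ be generated by $A$, $V$ and $(\mu_k)_{k\ne j}$. By Weyl's integration formula, the conditional density of $\mu_j$ given $\mathcal F_j$ is
\[
f_j(x)\propto\prod_{k\ne j}|x-\mu_k|\,\exp\Big(-\frac{n(x-\rho v_j^\top Av_j)^2}{4\sigma^2}\Big),\qquad\mu_{j-1}<x<\mu_{j+1}.
\]
It is log-concave, and $\chi_j=-(\log f_j)''$ satisfies $\chi_j(x)\le\sum_{k\ne j}(x-\mu_k)^{-2}+n^2/2$.

Call $j$ \emph{resonant} if $\mu_j$ is within $t$ of the spectrum of $A$. Call $j$ \emph{promising} if this has conditional probability at least $nt/\log n$ given $\mathcal F_j$. We claim that w.h.p.\ at least $n/\log n$ indices are promising.

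Put $K=(\log\log n)^{1/7}$ and $L=K^2n$. By (F3) and Fubini's theorem, w.h.p.\ the points of $[-1,1]$ within $K/n$ of both spectra have measure at least $1$. Each such point lies within $3K/n$ of some $\mu_j$ with the following property:
\begin{equation}\label{eq:nearest}
\text{for some $i$, the eigenvalue of $B$ nearest to $\lambda_i$ is $\mu_j$, and }|\Delta_{ij}|\le2K/n.
\end{equation}
So at least $n/(6K)$ indices with $|\mu_j|\le3/2$ satisfy \eqref{eq:nearest}. Next consider the conditions
\begin{equation}\label{eq:regular}
\mu_{j+1}-\mu_{j-1}\le K^2/n,\qquad f_j(\mu_j)\ge K^{-2}\max f_j,\qquad\chi_j(\mu_j)\le L^2.
\end{equation}
Each is violated by $O(n/K^2)$ indices in expectation. For the first this is clear on $\cR$, and for the second it follows from (F6). For the third, (F4) shows that the expected number of pairs $j\ne k$ with $|\mu_j|\le3$ and $|\mu_j-\mu_k|\le s$ is $O(n^2s)$. Hence
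\[
\E\sum_{j\ne k,\ |\mu_j|\le3}\min\big\{1,L^{-2}(\mu_j-\mu_k)^{-2}\big\}\lesssim n^2/L=n/K^2.
\]
Thus w.h.p.\ at least $n/(12K)$ indices satisfy both \eqref{eq:nearest} and \eqref{eq:regular}.

Fix such an index, and consider the interval of points at least as close to $\mu_j$ as to any other $\mu_k$. It contains $\lambda_i$ and $\mu_j\pm1/(2L)$, and $\chi_j\le4L^2$ on it. Taylor expansion to the points $\mu_j\pm1/(2L)$, together with $f_j\le K^2f_j(\mu_j)$, gives $|(\log f_j)'(\mu_j)|\lesssim L\log K$. Also $f_j(\mu_j)\ge n/K^4$. A second Taylor expansion shows that
\[
f_j\ge ne^{-O(K^6)}=n(\log n)^{-o(1)}
\]
on the part of the interval within $2K/n$ of $\mu_j$. That part meets $[\lambda_i-t,\lambda_i+t]$ in length at least $t/(2K^2)$. So $j$ is promising, and the claim is proved.

Let $R$ be the number of resonant indices, and let $R_j\le R$ be the number of those other than $j$. Since $R_j$ is $\mathcal F_j$-measurable, for each integer $m\ge1$,
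\begin{align*}
m\ge\E[R\,1_{\{R\le m\}}]&=\sum_j\p\{j\text{ resonant},\,R_j<m\}\\
&\ge\frac{nt}{\log n}\sum_j\p\{j\text{ promising},\,R<m\}\ge\frac{n^2t}{\log^2n}\big(\p\{R<m\}-o(1)\big).
\end{align*}
Taking $m=\lceil n^2t/\log^3n\rceil$ completes the proof.
\end{proof}

\subsection{Eigenvector overlaps}\label{sec:overlap}

\begin{lemma}\label{lem:overlap}
\begin{enumerate}[(a)]
\item With high probability, $O_{ij}^2\lp q_i$ for all $i,j$.
\item Let $t>0$ and $0<\eps\le1$. With high probability, the number of pairs with $|\Delta_{ij}|\le t$ and $|O_{ij}|\le\eps\sigma/\big(2\sqrt n\,(t+\sigma^2)\big)$ is $\lp\eps n^2t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pick $i$ and $j$ uniformly and independently, and write $(\lambda,u,\mu,v)=(\lambda_i,u_i,\mu_j,v_j)$. We compute the conditional law of $c=\langle u,v\rangle$ given $(\lambda,\mu)\in[-3,3]^2$. Put
\[
z=c^2,\qquad\nu=\frac{\lambda+\mu}2,\qquad\delta=\frac{\lambda-\mu}2,\qquad\kappa=\frac{1-\rho}{1+\rho}=\frac{\sigma^2}{(1+\rho)^2}.
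\]

\paragraph{An exact formula.}
Write $A=\lambda uu^\top+A_u$, where $A_u$ acts on $u^\perp$. The change of variables $(\lambda,u,A_u)\mapsto A$ has Jacobian proportional to $|\det(A_u-\lambda)|$. Do the same for $B=\mu vv^\top+B_v$.

Let $v'=(v-cu)/\sqrt{1-z}$ and $u'=(u-cv)/\sqrt{1-z}$, so that $\langle u',v'\rangle=-c$. Complete $v'$ and $u'$ to bases of $u^\perp$ and $v^\perp$ by a common orthonormal basis of $\{u,v\}^\perp$. In these bases, write
\[
A_u=\begin{pmatrix}a&x^\top\\x&A''\end{pmatrix},\qquad B_v=\begin{pmatrix}b&y^\top\\y&B''\end{pmatrix}.
\]
The density of $(A,B)$ is proportional to $\exp\{-n(\|A\|_F^2+\|B\|_F^2-2\rho\langle A,B\rangle)/(4\sigma^2)\}$, and
\[
\langle A,B\rangle=z(\lambda\mu+ab)+(1-z)(\lambda b+\mu a)-2c\langle x,y\rangle+\langle A'',B''\rangle.
\]
Set $a_\pm=(a\pm b)/2$. Apart from a term in $(A'',B'')$ alone, the exponent is $-n/(2\sigma^2)$ times
\begin{multline*}
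(1-\rho z)(\nu^2+a_+^2)-2\rho(1-z)\nu a_++(1+\rho z)(\delta^2+a_-^2)+2\rho(1-z)\delta a_-\\
+\|x\|^2+\|y\|^2+2\rho c\langle x,y\rangle.
\end{multline*}
Complete the squares, and include the factor $(1-z)^{(n-3)/2}$ from the surface measure. The conditional density of $c$ is then proportional to
\begin{equation}\label{eq:density}
\frac{e^{\psi(z)}D(c)}{\sqrt{(1-\rho^2z)(1-\rho^2z^2)}},\qquad
\psi(z)=\frac{n-3}2\log\frac{1-z}{1-\rho^2z}+\frac n2\Big(\frac{\kappa\nu^2}{1-\rho z}+\frac{\delta^2}{\kappa(1+\rho z)}\Big).
\end{equation}
Here $D(c)$ is the mean of $|\det(A_u-\lambda)\det(B_v-\mu)|$ under the normalized Gaussian weight. Under this weight, $(a,b)$, $(x,y)$ and $(A'',B'')$ are independent, and the law of the last pair does not depend on $c$.

\paragraph{The determinant factor.}
Let $c_0=\sigma/\big(2\sqrt n(|\delta|+\sigma^2)\big)$, so that $n^{-2}\le c_0\le1/2$. We claim that
\begin{equation}\label{eq:D}
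D(c)\asymp D(0)\ \text{ for }|c|\le c_0,\qquad D(c)\le n^{O(1)}D(0)\ \text{ for all }c.
\end{equation}
Condition on $(A'',B'')$ and put $G=(A''-\lambda)^{-1}$. Then $\det(A_u-\lambda)=\det(A''-\lambda)\,Q_1$, where $Q_1=a-\lambda-x^\top Gx$. Define $Q_2$ similarly for $B_v$. Both are quadratic polynomials in Gaussian variables, so Cauchy--Schwarz and (F7) give $\E|Q_1Q_2|\asymp(\E Q_1^2\,\E Q_2^2)^{1/2}$.

We have $x\sim N(0,\tau\mathbf I)$ and $a-\lambda\sim N(m,s^2)$, where
\[
\tau=\frac{\sigma^2}{n(1-\rho^2z)},\qquad s^2=\frac{2\sigma^2}{n(1-\rho^2z^2)},\qquad m=-\frac{(1-\rho)\nu}{1-\rho z}-\frac{(1+\rho)\delta}{1+\rho z}.
\]
Therefore
\[
\E Q_1^2=\tau^2\big[(m/\tau-\Tr G)^2+(s/\tau)^2+2\|G\|_F^2\big].
\]
For $|c|\le c_0$ we have $\tau\asymp s^2\asymp\sigma^2/n$. In the same range, $m/\tau$ varies by at most a constant times $c_0^2(\sigma^2+|\delta|)n/\sigma^2\lesssim s/\tau$. So $\E Q_1^2$ stays within a constant factor of its value at $c=0$, uniformly in $G$. For arbitrary $c$ we have $|m|\lesssim1$ and $\tau,s^2\in[n^{-2},2/n]$, so it stays within a factor $n^{O(1)}$. The same holds for $Q_2$, which proves \eqref{eq:D}.

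\paragraph{Small overlaps.}
Differentiation gives
\[
\psi'(z)=-\frac{(n-3)\sigma^2}{2(1-z)(1-\rho^2z)}+\frac{n\rho\kappa\nu^2}{2(1-\rho z)^2}-\frac{n\rho\delta^2}{2\kappa(1+\rho z)^2}.
\]
For $z\le c_0^2$ we have $|\psi'|\lesssim c_0^{-2}$. So the density \eqref{eq:density} is constant on $[-c_0,c_0]$ up to a bounded factor, and
\[
\p\{|c|\le\eps c_0\mid\lambda,\mu\}\lesssim\eps.
\]
Part (b) follows from Lemma~\ref{lem:wegner} and Markov's inequality.

\paragraph{Large overlaps.}
Let $\Theta=(1-3/n)(1+\rho)^2-\rho\nu^2$. Since $(1-z)(1-\rho^2z)\le(1-\rho z)^2$, we have $\psi'\le-n\kappa\Theta/2$ whenever $\Theta>0$. Compare with the mass of $[-c_0,c_0]$ and use \eqref{eq:D}. For a large constant $C$, this gives
\[
\p\Big\{c^2>\frac{C\log n}{n\sigma^2\Theta}\,\Big|\,\lambda,\mu\Big\}\le n^{-10}.
\]
So w.h.p.\ every pair with $\Theta>0$ has $O_{ij}^2\lp1/(n\sigma^2\Theta)$.

Now $\Theta=(1-\rho)^2+\rho(4-\nu^2)-O(1/n)$. On $\cR$, this is at least a constant times $\sigma^4+\alpha_i$, minus an error $\lp n^{-2/3}$. Hence either $\Theta\gtrsim\sigma^4+\alpha_i$, or $\sigma^4+\alpha_i\lp n^{-2/3}$. In the second case $n\sigma^2(\sigma^4+\alpha_i)\lp1$. Since $O_{ij}^2\le1$, both cases give
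\[
O_{ij}^2\lp\frac1{1+n\sigma^2(\sigma^4+\alpha_i)}=q_i.\qedhere
\]
\end{proof}

\subsection{Bounding the trace}\label{sec:trace}

\subsubsection{A wavelet basis}\label{sec:wavelet}

Split $[n]$ recursively into halves whose sizes differ by at most one, down to singletons. This gives a binary tree of intervals with $O(\log n)$ levels. Put $e_I=\xi_I/\|\xi_I\|$. If $I$ has children $I_1$ and $I_2$, define $\phi_I\in[0,\pi/2]$ and $h_I$ by
\[
e_I=\cos\phi_I\,e_{I_1}+\sin\phi_I\,e_{I_2},\qquad h_I=\sin\phi_I\,e_{I_1}-\cos\phi_I\,e_{I_2}.
\]
The $h_I$ are the unbalanced Haar wavelets of \cite{GS}, and they form an orthonormal basis of $\xi^\perp$. Define $e'_J$, $\phi'_J$ and $h'_J$ from $\zeta$ in the same way. With $Y_{IJ}=h_I^\top Yh'_J$ and $O_{IJ}=h_I^\top Oh'_J$, we have
\begin{equation}\label{eq:expand}
\Tr X^\circ=\sum_{I,J}Y_{IJ}O_{IJ}.
\end{equation}

Let $T_{IJ}=\|P_IOP_J\|_F^2$. With high probability, for all $I$ and $J$,
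\begin{equation}\label{eq:wave}
\|h_I\|_\infty\lp|I|^{-1/2},\qquad\|h'_J\|_\infty\lp|J|^{-1/2},\qquad|O_{IJ}|\lp\frac{T_{IJ}+\sqrt{T_{IJ}}}{\sqrt{|I||J|}}.
\end{equation}
It suffices to check these bounds for $e_I$ and $e'_J$ in place of $h_I$ and $h'_J$. The first two follow from \eqref{eq:mass}. For the third, call an interval long if it has at least $\log^3n$ elements.
\begin{itemize}
\item If both intervals are long, apply (F1) to $\xi_I^\top O\zeta_J=\zeta^\top O^\top P_IOP_J\zeta$. The matrix of this form has trace $T_{IJ}$ and Frobenius norm $\sqrt{T_{IJ}}$.
\item If only $J$ is long, use $|(O\zeta_J)_i|\lp\sqrt{T_{IJ}}$ for each $i\in I$. The case where only $I$ is long is symmetric.
\item If neither is long, use $|e_I^\top Oe'_J|\le\sqrt{T_{IJ}}$.
\end{itemize}

\subsubsection{Reflections}

Fix a level of the tree, and let $I$ range over its non-singleton intervals. For a vector of signs $s=(s_I)$, let
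\[
R_s=\mathbf I-\sum_I(1-s_I)h_Ih_I^\top.
\]
Let $s$ act on $(U,\Lambda,V,M)$ by replacing $U$ with $UR_s$. Since $R_s\xi=\xi$, the vector $\xi$ and the wavelets do not change, so this is a group action. It replaces $O$ by $R_sO$. It replaces $A$ by $A^s=\Gamma A\Gamma^\top$, where $\Gamma=UR_sU^\top\in\G$. By equivariance, \emph{it leaves $Y$ unchanged}.

\begin{lemma}\label{lem:reflect}
Let $(t_I)$ be random variables that the action sends to $(s_It_I)$. With probability $1-O(n^{-5})$,
\[
\Big|\sum_It_I\Big|\lp\frac{\sqrt n}\sigma\sum_I|t_I|\,|I|\min_{i\in I}d_i+\Big(\sum_It_I^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Given $(\Lambda,\xi)$, the matrix $U$ is uniform among orthogonal matrices with $U\xi=\one$. So the action preserves the law of $(U,\Lambda)$. Along an orbit, the density of $B$ given $A$ changes only through the factor $\exp\{n\rho\langle A^s,B\rangle/(2\sigma^2)\}$.

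The intervals are disjoint, so $A^s=A_0+\sum_Is_ID_I$. Here $A_0$ does not depend on $s$, and $A-2D_I$ is the result of flipping $I$ alone. Put $H_I=n\rho\langle D_I,B\rangle/(2\sigma^2)$. Applying a random $s$ with probability proportional to $\exp(\sum_Is_IH_I)$ then preserves the joint law. The signs $s_I$ so drawn are independent, with means $\tanh H_I$.

This operation sends $H_I$ to $s_IH_I$. Hence it sends $\sum_It_I(1-\tanh H_I)$ to $\sum_It_I(s_I-\tanh H_I)$, and it fixes $\sum_It_I^2$. By Hoeffding's inequality, with probability $1-n^{-5}$,
\[
\Big|\sum_It_I-\sum_It_I\tanh H_I\Big|\lesssim\Big(\log n\sum_It_I^2\Big)^{1/2}.
\]

It remains to bound $\tanh H_I$. Since $\|A-2D_I\|_F=\|A\|_F$, we have $\langle D_I,A\rangle=\|D_I\|_F^2$. So given $(U,\Lambda)$, the variable $H_I$ is Gaussian with mean and variance both equal to $n\rho^2\|D_I\|_F^2/(2\sigma^2)$. As $|\tanh x|\le\min(1,|x|)$, we get $|\tanh H_I|\lp\sqrt n\|D_I\|_F/\sigma$ for all $I$, with probability $1-n^{-5}$. Finally, on $\cR$, \eqref{eq:sums} gives
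\[
\|D_I\|_F=\|\Lambda h_Ih_I^\top-h_Ih_I^\top\Lambda\|_F\le\max_{i,k\in I}|\lambda_i-\lambda_k|\lp|I|\min_{i\in I}d_i.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:trace}}

Set
\[
y_i=\sum_j|Y_{ij}|,\qquad N_i=\sum_j\frac{r^2}{r^2+\Delta_{ij}^2},\qquad b_i=\frac{d_i\sqrt{nq_i}}\sigma=\frac1{n\sigma^2\sqrt{\alpha_i\theta_i}}\ge q_i.
\]
Cauchy--Schwarz in each row gives
\begin{equation}\label{eq:cs}
\sum_iy_i^2/N_i\le\|X\|_r^2.
\end{equation}

\paragraph{Estimates for $N_i$.}
Sum \eqref{eq:up} and Lemma~\ref{lem:wegner} over the scales $t=2^mr$, and recall that $r\le\sigma^4$. This gives $N_i\lp1+nr\sqrt{\theta_i}$ on $\cR$, and $\E N_i\lp nr\sqrt{\theta_i}$. Hence $b_i^2\,\E N_i\lp r/(n\sigma^4\alpha_i^{3/2})=\eps/\hat\imath$. It follows that w.h.p.
\begin{equation}\label{eq:N}
\sum_ib_i^2N_i\lp\eps,\qquad\max_iq_iN_i\lp\sqrt\eps.
\end{equation}
The first bound is Markov's inequality. For the second, if $nr\sqrt{\theta_i}\ge1$, then $q_iN_i\lp r/(\sigma^2\sqrt{\theta_i})\le\eps$. Otherwise $N_i\lp1$, and so $(q_iN_i)^2\lp b_i^2N_i\lp\eps$.

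\paragraph{The contribution of two levels.}
Split \eqref{eq:expand} into $O(\log^2n)$ sums according to the levels of $I$ and $J$. Consider one of them, in which $|I|\asymp K$ and $|J|\asymp K'$. By swapping $A$ with $B$ and transposing $X$ if necessary, we may assume $K\le K'$. By \eqref{eq:wave}, \eqref{eq:sums} and Lemma~\ref{lem:overlap}(a),
\[
\sum_J|Y_{IJ}|\lp\frac1{\sqrt{KK'}}\sum_{i\in I}y_i,\qquad T_{IJ}\lp KK'\min_{i\in I}q_i.
\]

If $T_{IJ}>1$, then $|O_{IJ}|\lp\sqrt{KK'}\min_{i\in I}q_i$. So these terms contribute $\lp\sum_iq_iy_i$ in absolute value.

If $T_{IJ}\le1$, then $|O_{IJ}|\lp\min_{i\in I}\sqrt{q_i}$. So the variables
\[
t_I=\sum_{J:\,T_{IJ}\le1}Y_{IJ}O_{IJ}\qquad\text{satisfy}\qquad|t_I|\lp\frac1K\sum_{i\in I}\sqrt{q_i}\,y_i.
\]
The reflections at the level of $I$ fix $Y_{IJ}$ and multiply $O_{IJ}$ by $s_I$. They also fix $T_{IJ}$, because $R_s$ commutes with $P_I$. Lemma~\ref{lem:reflect} therefore applies to $(t_I)$. By \eqref{eq:cs} and \eqref{eq:N}, the total contribution of the two levels is
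\[
\lp\sum_ib_iy_i+\Big(\sum_iq_iy_i^2\Big)^{1/2}\lp(\eps^{1/2}+\eps^{1/4})\|X\|_r.
\]
Summing over the pairs of levels proves the first assertion.

For the second, note that $\|X-X^\circ\|_F^2\le(\|X\one\|^2+\|X^\top\one\|^2)/n$. By \eqref{eq:cs},
\[
\|X\one\|^2=\|Y\zeta\|^2\lp\sum_iy_i^2\lp(1+nr)\|X\|_r^2,
\]
and the same bound holds for $X^\top\one$. \qed

\subsection{Failure of the relaxations}\label{sec:fail}

From now on, write $\bar\eta=\eta+1/n$ and $w_{ij}=1/(\Delta_{ij}^2+\eta^2)$.

\begin{lemma}\label{lem:opt}
Let $0\le\eta\le1/2$. With high probability, the optimal value of \eqref{eq:qp} is $\lp\eta+n^{-2}$ for $\cC=\cC_{\rm tot}$, and it is $\lp\bar\eta$ for every invariant $\cC$.
\end{lemma}

\begin{proof}
For $\cC_{\rm tot}$ we minimize $\sum Y_{ij}^2/w_{ij}$ subject to $\xi^\top Y\zeta=n$. The minimizer is a positive multiple of $(w_{ij}\xi_i\zeta_j)$, and the value is $n^2/\sum w_{ij}\xi_i^2\zeta_j^2$. Let $t=\eta+n^{-2}\log^4n$. By Lemma~\ref{lem:exist}, there are $\gp n^2t$ pairs with $|\Delta_{ij}|\le t$. Given the eigenvalues, the expected fraction of these pairs with $\min(|\xi_i|,|\zeta_j|)<1/\log n$ is $O(1/\log n)$. So w.h.p.\ $\sum w_{ij}\xi_i^2\zeta_j^2\gp n^2/t$, as required.

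For a general invariant set we construct a feasible point. Choose $L$ with $2^L\le1/\bar\eta<2^{L+1}$, and let
\[
Y=e_{[n]}e_{[n]}'^\top+\sum_{I\text{ at depth less than }L}h_Ih_I'^\top.
\]
Adding or subtracting the sum of the remaining terms $h_Ih_I'^\top$ gives an orthogonal matrix that maps $\zeta$ to $\xi$. So $UYV^\top$ is the midpoint of two elements of $\G$, and it lies in $\cC$. Also $\eta^2\|Y\|_F^2=\eta^22^L\le\bar\eta$. It remains to bound $\|\Lambda Y-YM\|_F$.

Let $I$ have depth at most $L$. In the basis formed by $e_{[n]}$ and the wavelets, $e_I$ has $O(\log n)$ nonzero coordinates. Each is, up to sign, a product of sines and cosines of the angles $\phi_J$ of ancestors $J$ of $I$. The same expressions in the angles $\phi'_J$ give the coordinates of $e'_I$. By \eqref{eq:mass}, $|\phi_J-\phi'_J|\lp|J|^{-1/2}$. Hence
\[
\|Ye'_I-e_I\|+\|Y^\top e_I-e'_I\|\lp|I|^{-1/2}.
\]
Moreover, $P_I=e_Ie_I^\top+\sum_{J\subseteq I}h_Jh_J^\top$, and the same holds with primes. Therefore
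\[
P_IY-YP_I=e_I(Y^\top e_I-e'_I)^\top-(Ye'_I-e_I)e_I'^\top.
\]

Let $\Lambda_k=\sum\gamma_{\min I}P_I$, summed over the intervals at depth $k$, which have size $K\asymp n2^{-k}$. Then $\Lambda_0$ is a multiple of the identity. For $k\ge1$ we have $\Lambda_k-\Lambda_{k-1}=\sum c_IP_I$, where $\sum c_I^2\lesssim K\sum d_i^2\lesssim K/n$. The vectors $e_I$ at a given depth are orthonormal, and so are the $e'_I$. The last two displays then give, for $1\le k\le L$,
\[
\|(\Lambda_k-\Lambda_{k-1})Y-Y(\Lambda_k-\Lambda_{k-1})\|_F^2\lp\sum_Ic_I^2/K\lesssim1/n.
\]
Thus $\|\Lambda_LY-Y\Lambda_L\|_F^2\lp1/n$.

Finally, $YY^\top$ is the projection onto the span of the $e_I$ at depth $L$. So on $\cR$,
\[
\|(\Lambda-\Lambda_L)Y\|_F^2=\sum_I\|(\Lambda-\Lambda_L)e_I\|^2\lp\sum_I\Big(\sum_{i\in I}d_i\Big)^2\lesssim2^{-L}\lesssim\bar\eta.
\]
The term $Y(M-\Lambda_L)$ is bounded in the same way.
\end{proof}

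\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Fix $r>0$. Lemma~\ref{lem:wegner} gives $\sum_iN_i\lp n^2r$ w.h.p. For $X\in\cC_{\rm tot}$, \eqref{eq:cs} then yields $n=\xi^\top Y\zeta\lp\sum_iy_i\lp n\sqrt r\,\|X\|_r$. That is,
\begin{equation}\label{eq:norm}
r^2\|X\|_F^2+\|AX-XB\|_F^2\gp r.
\end{equation}
Take $r=\sigma^4/(\log n)^C$ with $C$ from Theorem~\ref{thm:main}, and let $X$ be the minimizer. With high probability, if $X$ does not fail, then the second term in \eqref{eq:norm} is at least the first. The optimal value is then $\gp\sigma^4$. This contradicts Lemma~\ref{lem:opt} when the constant in Theorem~\ref{thm:fail} is large enough.
\end{proof}

\subsection{Exact recovery below the threshold}\label{sec:succ}

We prove Theorem~\ref{thm:succ} by verifying the condition of Lemma~\ref{lem:round}(b). All estimates in this section hold with high probability.

\subsubsection{The total-sum constraint}

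After rescaling, $Y_{ij}=w_{ij}\xi_i\zeta_j$. Lemma~\ref{lem:wegner} and Markov's inequality give
\[
\|X\|_F\lp\|w\|_F\lp n\eta^{-3/2}.
\]
We have $\Tr X=\zeta^\top O^\top(w\circ O)\zeta$, where $\circ$ is the entrywise product. So (F1) gives
\[
\Big|\Tr X-\sum_{i,j}w_{ij}O_{ij}^2\Big|\lp\|w\|_F.
\]

Let $t=\min(\eta,\sigma^2)$. The hypothesis and $\sigma\ge n^{-1/2}$ imply $t\ge n^{-2}\log^4n$. Apply Lemma~\ref{lem:exist}, and then Lemma~\ref{lem:overlap}(b) with $1/\eps$ a large power of $\log n$. There are $\gp n^2t$ pairs with $|\Delta_{ij}|\le t$ and $O_{ij}^2\gp1/(n\sigma^2)$. Therefore
\[
\sum_{i,j}w_{ij}O_{ij}^2\gp\frac{nt}{\sigma^2\eta^2}\ge\frac{\sqrt\eta}{\eta+\sigma^2}\cdot n\eta^{-3/2}.
\]
By hypothesis, $\sqrt\eta/(\eta+\sigma^2)\ge\frac12(\log n)^{C/2}$. For large $C$ this proves part (a).

This also shows that Theorem~\ref{thm:main} is sharp. For $\sigma\le(\log n)^{-C}$, take $\eta=\sigma^4(\log n)^C$. The minimizer over $\cC_{\rm tot}$ recovers $\pi^*$, and $\|AX-XB\|_F^2\lp\eta$ by Lemma~\ref{lem:opt}. Taking $r/\eta$ to be a large power of $\log n$ in \eqref{eq:norm} gives $\|X\|_F^2\gp1/\eta$. Hence $\|AX-XB\|_F\lp\sigma^4\|X\|_F$.

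\subsubsection{The row-sum constraints}

The constraint now reads $Y\zeta=\xi$, and the problem separates over the rows of $Y$. Its solution is $Y_{ij}=\xi_iW_{ij}$, where
\[
W_{ij}=\frac{w_{ij}\zeta_j}{S_i},\qquad S_i=\sum_jw_{ij}\zeta_j^2.
\]
The numbers $p_{ij}=W_{ij}\zeta_j$ are nonnegative and sum to one in each row.

Condition on $(\Lambda,M,O)$ and on the $|\zeta_j|$. Then $\Tr X=\sum_{i,j}(O\zeta)_iW_{ij}O_{ij}$ is a quadratic form in the independent signs of the $\zeta_j$. Its matrix has trace $\sum p_{ij}O_{ij}^2$ and Frobenius norm at most $\|\zeta\|_\infty\|W\|_F$. By (F1),
\[
\Big|\Tr X-\sum_{i,j}p_{ij}O_{ij}^2\Big|\lp\|W\|_F,\qquad\|X\|_F\lp\|W\|_F.
\]
As before, part (b) follows once we show that
\begin{equation}\label{eq:goal}
\|W\|_F^2\lp\frac1{\bar\eta}\qquad\text{and}\qquad\sum_{i,j}p_{ij}O_{ij}^2\gp\frac1{\bar\eta+\sigma^2}.
\end{equation}
We will use the following consequence of \eqref{eq:mass} and \eqref{eq:low}:
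\begin{equation}\label{eq:window}
\sum_{j:\,|\Delta_{ij}|\le t}\zeta_j^2\gtrsim t/d_i\qquad\text{for }\ell d_i\le t\le1.
\end{equation}

\paragraph{Bounding the norm.}
Call row $i$ \emph{dense} if $\eta\ge\ell d_i$, and \emph{sparse} otherwise. In a dense row, \eqref{eq:window} gives $S_i\gtrsim1/(\eta d_i)$. Hence
\begin{equation}\label{eq:dense}
\sum_jW_{ij}^2\le\frac{\max_jw_{ij}}{S_i}\lesssim\frac{d_i}\eta,\qquad\max_jp_{ij}\lp\frac{d_i}\eta.
\end{equation}
Dense rows exist only when $\eta\asymp\bar\eta$, so by \eqref{eq:sums} they contribute $O(1/\bar\eta)$.

In a sparse row, let $\mu_j$ and $\mu_k$ be the nearest and second nearest eigenvalues of $B$ to $\lambda_i$. Then
\[
\sum_{l\ne j}W_{il}^2\le\frac{w_{ik}}{S_i}\le\frac1{\zeta_j^2+\zeta_k^2}.
\]
By \eqref{eq:window} with $t=\ell d_i$, and since $\zeta_j^2\lesssim\log n$, we have $S_i-w_{ij}\zeta_j^2\gp d_i^{-2}$. So for a fixed power $\ell'$ of $\log n$,
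\[
W_{ij}^2\le\frac{\zeta_j^2}{(\zeta_j^2+h^2)^2},\qquad h=\frac{|\Delta_{ij}|}{\ell'd_i}.
\]

With high probability, all coordinates of $\zeta$ and all entries of $\Delta$ are at least $n^{-3}$ in absolute value. We take expectations of the two upper bounds on this event. Given the eigenvalues, $\zeta_j$ and $(\zeta_j,\zeta_k)$ have bounded densities, so the conditional expectations are $O(\log n)$ and $O(1/h)$. By Lemma~\ref{lem:wegner},
\[
\E\big[|\Delta_{ij}|^{-1}1_{\{|\Delta_{ij}|\ge n^{-3}\}}\big]\lp n.
\]
A sparse row thus contributes $\lp nd_i$ in expectation. Sparse rows have $\hat\imath\lp n(n\bar\eta)^{-3}$, so the sum of $nd_i$ over them is $\lp n(n\bar\eta)^{-2}\le1/\bar\eta$. Markov's inequality gives the first bound in \eqref{eq:goal}.

\paragraph{Bounding the signal.}
Keep only the rows $n/4\le i\le3n/4$, for which $1/n\le d_i\le2/n$. Put $t=2\ell\min(\bar\eta,\sigma^2)$. By \eqref{eq:window}, the terms of $S_i$ with $|\Delta_{ij}|\le t$ have sum $\gp nt/\bar\eta^2$. By \eqref{eq:up}, the other terms have sum $\lp n/(t+\eta)\le n/\bar\eta$. Since $t\lp\bar\eta$, we get
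\[
\sum_{i,j:\,|\Delta_{ij}|\le t}p_{ij}\gp nt/\bar\eta.
\]

In these rows we also have $p_{ij}\lp1/(n\bar\eta)$. This follows from \eqref{eq:dense} if the row is dense, and from $n\bar\eta\lp1$ if it is sparse. So the pairs counted in Lemma~\ref{lem:overlap}(b) carry total weight $\lp\eps nt/\bar\eta$. Take $1/\eps$ to be a large power of $\log n$. The remaining pairs then carry weight $\gp nt/\bar\eta$, and they satisfy $O_{ij}^2\gp1/(n\sigma^2)$. Hence
\[
\sum_{i,j}p_{ij}O_{ij}^2\gp\frac t{\bar\eta\sigma^2}\ge\frac1{\bar\eta+\sigma^2}.
\]
This proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:succ}. \qed

\section{Conclusion}

A rotation-equivariant similarity matrix can round to the true matching only if its relative residual is at least $\sigma^4$, up to logarithmic factors. For GRAMPA, the condition $\sigma\lesssim\eta$ can therefore be improved to $\sigma\le\eta^{1/4}/\operatorname{polylog}(n)$, and the exponent can be improved no further. Invariant convex constraints substitute for the penalty only up to noise level $n^{-1/4}$, and the row-sum constraints already reach this level.

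Some questions remain open. We have not determined the logarithmic factors, or analyzed the programs directly for $\sigma<n^{-1/2}$. For the program with both row and column constraints, we proved only the lower bound. Finally, the method says nothing about the Birkhoff polytope itself, because nonnegativity breaks the symmetry on which the reflections depend.

\appendix

\section{Auxiliary results}\label{app}

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Hanson--Wright inequality} \cite{RV}. Let $x\in\mathbb R^n$ have independent uniform signs as entries, or be uniform on the sphere of radius $\sqrt n$. For a fixed matrix $Q$ and vector $z$, with probability $1-n^{-10}$,
\[
|x^\top Qx-\Tr Q|\lesssim\|Q\|_F\log n,\qquad|z^\top x|\lesssim\|z\|\sqrt{\log n}.
\]
The spherical case follows from the Gaussian case applied to the traceless part of $Q$.

\item \emph{Location of the spectrum.} For a GOE matrix $A$, the following hold with probability $1-n^{-\omega(1)}$. The empirical spectral distribution is within $O(n^{-1}\log^5n)$ of the semicircle law in Kolmogorov distance \cite[Theorem 1.1]{GT}, and $\|A\|\le2+n^{-2/3}\log n$ \cite{LR}.

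\item \emph{No large holes.} For fixed $x\in(-2,2)$ and any $K_n\to\infty$, a GOE matrix has an eigenvalue within $K_n/n$ of $x$ w.h.p. This follows from the convergence of the local eigenvalue process to the $\mathrm{Sine}_1$ process \cite{VV}.

\item \emph{Minami estimate} \cite{APSSS}. The number $N$ of GOE eigenvalues in an interval of length $s$ satisfies $\E N(N-1)\lesssim(ns)^2$.

\item \emph{Gaussian integration by parts} \cite[Section 1.3]{Nua}. Consider a Gaussian measure with covariance $s^2\mathbf I$. For a smooth function $G$ and a smooth vector field $\Phi$, both bounded with bounded derivatives,
\[
\E\langle\nabla G,\Phi\rangle\le(\E G^2)^{1/2}\big(s^{-2}\E\|\Phi\|^2+\E\|D\Phi\|_{\rm HS}^2\big)^{1/2}.
\]

\item \emph{Log-concave densities} \cite[Section 5]{LV}. If $x$ has a log-concave density $f$ on $\mathbb R$, then $\p\{f(x)\le s\max f\}\le s$ for all $s>0$.

\item \emph{Carbery--Wright inequality} \cite{CW}. If $Q$ is a nonzero polynomial of degree at most two in Gaussian variables, then $\p\{|Q|\le s(\E Q^2)^{1/2}\}\lesssim\sqrt s$ for all $s>0$.
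\end{enumerate}

\end{document}
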